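# Eliminating Transitive Roles from Conjunctive Queries in the Description Logic $\mathcal{SHI}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Glimm, Horrocks, Lutz, and Sattler showed how to answer conjunctive queries that use transitive roles, which most earlier algorithms for expressive Description Logics had excluded. We ask when these roles are needed. Given an ontology and a query, is there another ontology, and a query with only simple roles, that give the same answer on all data? We consider unions of Boolean conjunctive queries without individual names, and data consisting of positive atomic assertions over a given signature. For $\mathcal{SHI}$ ontologies, we show that the problem is 2NExpTime-complete. If the answer is yes, then an $\mathcal{ALC}$ ontology suffices. If it is no, then non-entailment is not even definable in monadic NP. Elimination within $\mathcal{SHI}$ costs at most a double exponential increase in size, and this is optimal. For $\mathcal{SHIQ}$, the problem is undecidable.

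## 1. Introduction

A Description Logic (DL) knowledge base combines an ontology, which states general knowledge, with an ABox, which holds the data. In many applications the ontology and the query are written once and then evaluated over many ABoxes. It can therefore pay to replace the pair by an equivalent one that a simpler algorithm can handle.

Transitive roles in the query are an obvious candidate for removal. A role is *simple* if it has no transitive sub-role, and early procedures for expressive DLs admitted only simple roles in queries (e.g., Ortiz, Calvanese, & Eiter, 2006). Glimm, Horrocks, Lutz, and Sattler (2008) lifted this restriction for $\mathcal{SHIQ}$. Their split, loop, and forest rewritings exist solely for this purpose. The extension adds expressive power (Bienvenu, ten Cate, Lutz, & Wolter, 2014), but a particular query may not use that power.

For an example, let $\mathsf{hasPart}$ be transitive. The query
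$$\mathsf{Toy}(x)\wedge\mathsf{hasPart}(x,y)\wedge\mathsf{Magnet}(y)$$
follows arbitrarily long paths in the data, yet its role atom can be replaced by an axiom that propagates a concept name. No such replacement exists for the query $\mathsf{hasPart}(x,x)$, which detects cycles. Cyclicity alone does not decide the matter, however. The ontology may bound the length of the relevant paths, or it may offer a choice that makes the cycle irrelevant.

In this paper, we determine when transitive roles can be eliminated from a query, allowing arbitrary changes to both the query and the ontology. To our knowledge, this question has not been studied before. For unions of Boolean conjunctive queries without individual names, and ABoxes of positive atomic assertions, we prove the following.

1. For $\mathcal{SHI}$, elimination is possible iff the ABoxes that do not entail the query form a class in monadic NP. In that case an $\mathcal{ALC}$ ontology suffices.
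2. Deciding whether this holds is 2NExpTime-complete.
3. When elimination is possible, it is possible with double exponential size. Some queries require double exponentially many variables, whatever $\mathcal{SHI}$ ontology is used.
4. For $\mathcal{SHIQ}$, the problem is undecidable.

The main tool is a Ramsey theorem for the partial countermodels of a query. It has to control the cycles of unbounded length that transitive roles can detect.

Section 2 fixes the terminology and Section 3 discusses related work. Section 4 explains the ideas by example, and Section 5 develops them into a characterization. Section 6 contains the decision procedure and the lower bounds. Complete proofs are in the appendix.

## 2. Preliminaries

### 2.1 Ontology-Mediated Queries

We use the standard syntax and semantics of $\mathcal{SHIQ}$ (Glimm et al., 2008), without the unique name assumption. The logic $\mathcal{SHI}$ lacks number restrictions, and $\mathcal{ALC}$ also lacks inverse roles and role axioms.

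An *RBox* $\mathcal R$ contains role inclusions and transitivity axioms. Two ontologies may thus disagree on whether a role of the data is transitive. We write $\sqsubseteq^*$ for the reflexive transitive closure of the inclusions and their inverses. A role is *transitive* if it or its inverse is declared so. A role $r$ is *simple* if there is no transitive $s\sqsubseteq^* r$.

Let $\Sigma$ be a finite set of concept and role names. A *$\Sigma$-role* is a role name in $\Sigma$ or its inverse. A *$\Sigma$-ABox* is a finite non-empty set of individuals together with assertions $A(a)$ and $r(a,b)$ over $\Sigma$.

**Definition 1.** An *ontology-mediated query* (OMQ) is a tuple $Q=(\mathcal T,\mathcal R,\Sigma,q)$, where $\mathcal T$ is a TBox and $q$ is a union of Boolean conjunctive queries (CQs) built from concept and role atoms without individual names. It is *true* on a $\Sigma$-ABox $\mathcal A$ if $(\mathcal T,\mathcal R,\mathcal A)\models q$, and *false* otherwise. Two OMQs over $\Sigma$ are *equivalent* if they are true on the same $\Sigma$-ABoxes.

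An OMQ is *simple* if all role atoms of $q$ use simple roles. A $\mathcal{SHI}$ OMQ is *simplifiable* if it is equivalent to a simple $\mathcal{SHI}$ OMQ.

A model of the knowledge base that does not satisfy $q$ is a *countermodel*. Using fresh concept names, we assume that concept atoms contain only concept names. We also assume that $\mathcal T$ consists of clauses $\top\sqsubseteq L_1\sqcup\dots\sqcup L_k$ over literals, axioms $A\sqsubseteq\exists r.B$ and $A\sqsubseteq\forall r.B$, and, for $\mathcal{SHIQ}$, number restrictions of the same shape. This normalization is polynomial.

The next lemma is the standard encoding of transitivity (cf. Tobies, 2001).

**Lemma 2.** *Every simple $\mathcal{SHI}$ or $\mathcal{SHIQ}$ OMQ in this form is equivalent to an OMQ in the same logic that has the same query and no transitivity axioms.*

### 2.2 Structures, Closures, and Monadic NP

A *structure* is a non-empty set of elements with facts $A(d)$ and $r(d,e)$, where $r^-(d,e)$ is the same fact as $r(e,d)$. We regard ABoxes, interpretations, and CQs as structures. We write $\mathcal S|X$ for the substructure induced by $X$, $\uplus$ for disjoint union, and $\mathcal S\to\mathcal S'$ if there is a homomorphism.

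An *$s$-walk* is a non-empty sequence of facts $p_1(d_0,d_1),\dots,p_k(d_{k-1},d_k)$ with all $p_i\sqsubseteq^* s$. The *closure* $\mathcal S^*$ is the least extension of $\mathcal S$ that satisfies $\mathcal R$. It contains $r(d,e)$ iff $\mathcal S$ contains one of two kinds of *witness*:

- a fact $p(d,e)$ with $p\sqsubseteq^* r$, or
- an $s$-walk from $d$ to $e$ for a transitive $s\sqsubseteq^* r$.

A class of $\Sigma$-ABoxes is in *monadic NP* if it is defined by a sentence $\exists X_1\cdots\exists X_k\,\psi$, evaluated in the ABox itself, where $\psi$ is first-order with equality. We let each $X_i$ range over sets of individuals or over sets of assertions. Our results also hold if only sets of individuals are allowed.

## 3. Related Work

Bienvenu et al. (2014) show that $\mathcal{ALC}$ OMQs express exactly the complements of problems in MMSNP, a fragment of monadic NP introduced by Feder and Vardi (1998). They also show that inverse roles and role inclusions add no expressive power, while transitive roles do. We refine this separation by an example to a decidable classification of all $\mathcal{SHI}$ OMQs. The effect of transitive roles on combined complexity was studied by Eiter, Lutz, Ortiz, and Šimkus (2009).

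Rewritability has been investigated for other target languages. Feier, Kuusisto, and Lutz (2019) rewrite OMQs in the scope of MMSNP into first-order logic and Datalog. Feier, Lutz, and Wolter (2018) rewrite CQs into instance queries. Barceló, Figueira, and Romero (2019) decide whether a union of conjunctive regular path queries is equivalent to a union of CQs. There is no ontology on either side in their setting, so our first example is a negative instance of their problem and a positive instance of ours. Barsukov, Mottet, and Perinti (2025) study the analogous question of when an edge-colouring problem lies in MMSNP.

We borrow several techniques. Recolourings come from the theory of MMSNP (Madelaine & Stewart, 2007), where Bodirsky, Madelaine, and Mottet (2021) combine them with Ramsey arguments. Our Ramsey theorem is proved by the partite construction (Nešetřil & Rödl, 1989), iterated as in the work of Hubička and Nešetřil (2019). What we add is the analysis of the walks that the construction creates. Switching edges to defeat a monadic NP sentence follows Fagin, Stockmeyer, and Vardi (1995).

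## 4. Elimination by Example

Three phenomena determine whether an OMQ is simplifiable. In the examples, $t$ is transitive.

**Example 3.** Let $q=A(x)\wedge t(x,y)\wedge B(y)$, with an empty TBox. An equivalent simple OMQ has the axiom $A\sqcup X\sqsubseteq\forall t.X$ and the query $X(x)\wedge B(x)$.

This is a form of rolling-up. To do all rolling-up at once, we give each individual a *colour* that lists the small queries true at it. Only cycles in the data then remain to be checked.

**Example 4.** Let $q=t(x,y)\wedge e(x,y)$ and $\mathcal T=\{\top\sqsubseteq\forall t.\forall t.\forall t.\bot\}$. In a consistent ABox, $t$-walks have at most two steps. We can thus add the disjunct $t(x,z)\wedge t(z,y)\wedge e(x,y)$ and drop transitivity.

In general, walks are bounded between some pairs of colours and can be *stretched* between others. A query with simple roles cannot follow a stretched walk. The colours must therefore be such that it does no harm to assume that all stretched walks are present.

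**Example 5.** Let $q=A(x)\wedge t(x,x)$ and $\mathcal T=\{\top\sqsubseteq A\sqcup B\}$. Walks between instances of $A$ can be stretched, and closing one into a cycle yields a match. Nevertheless, for $\Sigma=\{t\}$ the OMQ is always false, because a countermodel can choose $B$ everywhere. For $\Sigma=\{A,t\}$, this choice is not available.

We must hence discard unnecessary colours before we test stretched walks. The next section shows that these three steps are complete.

## 5. A Characterization of Simplifiable Queries

Fix a $\mathcal{SHI}$ OMQ $Q=(\mathcal T,\mathcal R,\Sigma,q)$. We replace each axiom $A\sqsubseteq\forall r.B$ by a clause $\top\sqsubseteq B\sqcup\bar B$ and a new disjunct $A(x)\wedge r(x,y)\wedge\bar B(y)$ of $q$, with $\bar B$ fresh. This preserves equivalence. Let $n\ge2$ be least such that every disjunct has at most $n$ variables. Structures use only the names in $Q$.

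### 5.1 From Countermodels to Colourings

The first lemma is a semantic form of the split rewriting of Glimm et al.: a walk between two parts of a structure can be cut where the parts meet.

**Lemma 6.** *Let $\mathcal S$ share exactly the elements of $Z$ with each of $\mathcal S_1$ and $\mathcal S_2$. Let $X\supseteq Z$ be a set of elements of $\mathcal S_1$, and let $g\colon\mathcal S_1^*|X\to\mathcal S_2^*$ be a homomorphism that fixes $Z$. Then $g$, extended by the identity on $\mathcal S$, is a homomorphism from $(\mathcal S\cup\mathcal S_1)^*|(\mathrm{dom}(\mathcal S)\cup X)$ to $(\mathcal S\cup\mathcal S_2)^*$.*

Let $\Phi$ be the set of CQs $\varphi(x)$ with one free variable and at most $n$ variables in total, up to renaming. They need not be connected, and variables need not occur in atoms. The size of $\Phi$ is exponential in $|Q|$.

**Definition 7.** A *coloured structure* is a structure $\mathcal S$ with a set $\gamma(d)\subseteq\Phi$ for each element $d$. We obtain $E(\mathcal S)$ by attaching to each $d$ a fresh copy of every $\varphi\in\gamma(d)$, identifying $x$ with $d$. We call $\mathcal S$ *valid* if, for all elements $d$ of $\mathcal S$ and all $\varphi\in\Phi$,
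$$E(\mathcal S)^*\models\varphi(d)\quad\text{implies}\quad\varphi\in\gamma(d).$$

Homomorphisms between coloured structures preserve colours unless we say otherwise.

**Lemma 8.**

- **(V1)** *If $\mathcal S_1\to\mathcal S_2^*$ and $\mathcal S_2$ is valid, then $\mathcal S_1$ is valid.*
- **(V2)** *$\mathcal S$ is valid iff $\mathcal S^*|X$ is valid for every non-empty set $X$ of at most $n$ elements.*
- **(V3)** *The union of two valid structures that share exactly one element, and agree on its colour, is valid.*

**Lemma 9.** *One can compute in double exponential time a set $\Gamma\subseteq2^\Phi$ such that $Q$ is false on a $\Sigma$-ABox iff that ABox has a valid colouring with colours from $\Gamma$. Every colour in $\Gamma$ occurs in a valid structure.*

From now on, all colours come from $\Gamma$. Call two colours *compatible* if they occur in a common valid structure. By (V1), two elements with these colours and no facts then form a valid structure. By two applications of (V3), the disjoint union of two valid structures that contain compatible colours is valid. Hence compatibility is an equivalence relation, and we call its classes *blocks*. Each valid structure uses a single block, and finite disjoint unions of valid structures within a block are valid.

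### 5.2 A Ramsey Theorem for Valid Structures

An equivalent OMQ may use its concept names in a way that has nothing to do with our colours. The next lemma provides data on part of which it must follow them.

A *copy* of $\mathcal B$ in $\mathcal Y$ is an injective homomorphism $e\colon\mathcal B\to\mathcal Y$. Given a labelling $\chi$ of the elements of $\mathcal Y$, the copy is *uniform* if $\chi(e(b))$ depends only on the colour of $b$.

**Lemma 10.** *Let $\mathcal B$ be finite and valid, and let $k\ge1$. There is a finite valid $\mathcal Y$, using only the names and colours of $\mathcal B$, that has a uniform copy of $\mathcal B$ for every labelling with $k$ labels.*

Without transitive roles, it suffices to glue copies of $\mathcal B$ so that no short cycles arise. Here a cycle of any length can produce a match, and symmetric transitive roles relate whole connected components. We instead remove invalid substructures of the closure in order of size. The proof uses the fact that an $s$-walk remains an $s$-walk when some, but not all, of its steps are contracted.

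### 5.3 Recolourings and Stretchable Walks

For a transitive role $s$, an *$s$-path* is a coloured $\Sigma$-ABox that consists of one $s$-walk through pairwise distinct individuals. By (V1) and (V3), it is valid iff each of its edges is.

**Definition 11.** A map $\rho\colon\Gamma\to\Gamma$ is a *recolouring* if applying it to the colours of any valid $\Sigma$-ABox yields a valid $\Sigma$-ABox. Let $\Lambda\subseteq\Gamma$.

1. A triple $(c,s,c')$ with $s$ transitive is *$\Lambda$-stretchable* if some valid $\Lambda$-coloured $s$-path with at least $|\Lambda|$ edges leads from colour $c$ to colour $c'$.
2. For a $\Lambda$-coloured structure $\mathcal F$, we obtain $\mathcal F^+$ by adding $s(a,b)$ whenever $(\gamma(a),s,\gamma(b))$ is $\Lambda$-stretchable. This includes the case $a=b$.
3. $\mathcal F$ is *$\Lambda$-realizable* if $\mathcal F\to\mathcal A^*$ for some valid $\Lambda$-coloured $\Sigma$-ABox $\mathcal A$.
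4. $\Lambda$ is *stable* if $\mathcal F^+$ is valid for every $\Lambda$-realizable $\mathcal F$ with at most $n$ elements.

A path as in Item 1 repeats a colour, so it can be pumped to arbitrarily long valid paths.

### 5.4 Correctness of the Characterization

**Lemma 12.** *If the image of some recolouring is stable, then $Q$ is equivalent to a $\mathcal{SHI}$ OMQ of double exponential size without transitivity axioms. It is then also equivalent to an $\mathcal{ALC}$ OMQ.*

The new TBox guesses a colouring, and the new query checks all walks up to a fixed length. Stability guarantees that longer walks do no harm.

**Lemma 13.** *If the class of ABoxes on which $Q$ is false is in monadic NP, then the image of some recolouring is stable.*

For the proof, we take a recolouring with a smallest image, assume that the image is not stable, and use Lemma 10 twice. The first application gives a valid ABox on which $Q$ becomes true once all stretched walks are added. The second lets us add these walks, inside a larger ABox, without the monadic NP sentence noticing.

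**Theorem 14.** *For a $\mathcal{SHI}$ OMQ $Q$, the following are equivalent:*

1. *$Q$ is simplifiable.*
2. *The class of $\Sigma$-ABoxes on which $Q$ is false is in monadic NP.*
3. *The image of some recolouring is stable.*
4. *$Q$ is equivalent to an $\mathcal{ALC}$ OMQ.*

### 5.5 Summary and Discussion

Condition 2 makes simplifiability largely independent of the target language. Negation, inequality, and arbitrary first-order tests on the guessed sets do not help to eliminate a transitive role. Neither do ontologies in the guarded fragment, since non-entailment for them can be expressed by guessing sets of individuals and assertions (Bienvenu et al., 2014).

It also makes no difference if we require equivalence only on ABoxes that are consistent with $\mathcal T$ and $\mathcal R$. Inconsistency is expressed by a simple OMQ, and monadic NP is closed under intersection.

## 6. The Decision Procedure

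### 6.1 The Complexity of Simplifiability

The algorithm computes $\Gamma$, guesses a map $\rho\colon\Gamma\to\Gamma$, and accepts if $\rho$ is a recolouring with a stable image. By (V1) and (V2), $\rho$ is a recolouring iff it sends every $\Gamma$-realizable structure with at most $n$ elements to a valid one. Both tests thus reduce to realizability.

**Lemma 15.** *Given $\Lambda\subseteq\Gamma$ and a $\Lambda$-coloured $\mathcal F$ with at most $n$ elements, one can decide in time double exponential in $|Q|$ whether $\mathcal F$ is $\Lambda$-realizable.*

For the lower bound, we use that simple OMQs cannot tell paths from cycles, even with number restrictions.

**Lemma 16.** *Let $Q$ be a simple $\mathcal{SHIQ}$ OMQ, $t\in\Sigma$ a role name, and $\mathcal A_0$ a $\Sigma$-ABox. If $Q$ is false on $\mathcal A_0\uplus\mathcal Z$ for every directed path $\mathcal Z$ of $t$-assertions, then it is false on $\mathcal A_0\uplus\mathcal Z$ for some directed cycle $\mathcal Z$ of $t$-assertions.*

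**Theorem 17.** *Deciding whether a $\mathcal{SHI}$ OMQ is simplifiable is 2NExpTime-complete. The lower bound holds with a single transitive role name.*

### 6.2 The Size of Simple Equivalents

The size bound of Lemma 12 is optimal, and a larger ontology cannot compensate for a smaller query.

**Theorem 18.** *Every simplifiable $\mathcal{SHI}$ OMQ has a simple $\mathcal{SHI}$ equivalent of double exponential size. For each $k\ge1$, there is a simplifiable $\mathcal{SHI}$ OMQ $Q_k$ of size polynomial in $k$ such that every simple $\mathcal{SHI}$ equivalent has a disjunct with at least $2^{2^k}-1$ variables.*

The OMQ $Q_k$ is a version of Example 4 in which a counter with $2^k$ bits bounds the walks. We compare bit positions through conjunctions of roles with transitive sub-roles, following an idea of Glimm and Kazakov (2008).

### 6.3 Adding Number Restrictions

Functional roles let a query verify that the data encodes a solution of Post's correspondence problem. We can make the need for a transitive role depend on the existence of such data.

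**Theorem 19.** *It is undecidable whether a given $\mathcal{SHIQ}$ OMQ is equivalent to a simple $\mathcal{SHIQ}$ OMQ.*

## 7. Conclusions

For Boolean, individual-free queries over $\mathcal{SHI}$ ontologies, it is decidable whether transitive roles in the query are needed. If they can be eliminated at all, this can be done by rolling-up, discarding colours, and unfolding walks to a bounded length.

We have not treated answer variables, or targets with number restrictions for a $\mathcal{SHI}$ source. Regular path atoms would require a different argument. One such atom can forbid odd cycles, and the analogue of Lemma 10 fails for bipartite graphs with a single colour.

## Appendix A. Complete Proofs

**Proof of Lemma 2.** For each axiom $A\sqsubseteq\forall r.B$ and each transitive $s\sqsubseteq^* r$, add $A\sqsubseteq\forall s.X$, $X\sqsubseteq\forall s.X$, and $X\sqsubseteq B$, with $X$ fresh. Then drop the transitivity axioms.

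An old countermodel becomes a new one when $X$ is interpreted as $B\sqcap\forall s.B$. Conversely, the closure of a new countermodel under the old RBox is an old countermodel. The added axioms protect the universal restrictions, and simple roles do not change. ∎

**Proof of Lemma 6.** Concept facts, and role facts witnessed by a single fact, are clearly preserved. Suppose $r(d,e)$ is witnessed by an $s$-walk. Cut it into segments that lie alternately in $\mathcal S$ and in $\mathcal S_1$. Consecutive segments meet in $Z$, so each segment in $\mathcal S_1$ has both ends in $X$. It yields an $s$-fact of $\mathcal S_1^*|X$, which $g$ preserves. Transitivity of $s$ gives the claim. ∎

**Proof of Lemma 8.** For (V1), the homomorphism extends to one from $E(\mathcal S_1)^*$ to $E(\mathcal S_2)^*$. This also gives the "only if" direction of (V2).

For the "if" direction, call the copies attached to $d$, together with $d$, the *bush* of $d$. A match of $\varphi$ at $d$ in $E(\mathcal S)^*$ meets the bushes of a set $X\ni d$ of at most $n$ elements. Consider an $s$-walk between elements of these bushes. A maximal segment that uses no fact of these bushes begins and ends in $X$, and its first fact belongs to $\mathcal S$. Its excursions into other bushes return to where they began. Deleting them leaves an $s$-walk in $\mathcal S$, and hence a fact of $\mathcal S^*|X$. Thus $\varphi$ holds at $d$ in $E(\mathcal S^*|X)^*$, and $\varphi\in\gamma(d)$.

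For (V3), let $\mathcal S_1$ and $\mathcal S_2$ share $d$. Attaching a bush twice gives a homomorphically equivalent structure. We may therefore regard $E(\mathcal S_1\cup\mathcal S_2)$ as the union of $E(\mathcal S_1)$ and $E(\mathcal S_2)$, sharing only $d$.

Take a match of $\varphi$ at an element $a$, by symmetry in $\mathcal S_1$. Let $X$ consist of $d$ and the matched elements of $E(\mathcal S_2)$. Since $x$ is mapped to $a$, we have $|X|\le n$. Hence $E(\mathcal S_2)^*|X$, with $d$ as its free variable, is a query $\psi\in\Phi$. Validity of $\mathcal S_2$ gives $\psi\in\gamma(d)$. By Lemma 6, $\varphi$ still holds at $a$ when $E(\mathcal S_2)$ is replaced by a copy of $\psi$. This copy maps into the bush of $d$ in $E(\mathcal S_1)$, so $\varphi\in\gamma(a)$ by validity of $\mathcal S_1$. ∎

**Proof of Lemma 9.** Let $\Gamma$ be the largest subset of $2^\Phi$ whose members $c$ satisfy the following conditions:

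1. The set $\{A\mid A(x)\in c\}$ satisfies the clauses of $\mathcal T$.
2. If $A(x)\in c$ and $A\sqsubseteq\exists r.B$ is in $\mathcal T$, then $\exists y\,(r(x,y)\wedge B(y))\in c$.
3. $c$ contains the query without atoms, and it contains no disjunct of $q$ with one variable made free.
4. Every $\varphi\in c$, viewed as a structure, has a valid $\Gamma$-colouring in which $x$ has colour $c$.

We compute $\Gamma$ by repeatedly deleting sets that violate a condition. Validity of a structure with at most $n$ elements can be tested in exponential time, so this takes double exponential time. By Conditions 3 and 4, each colour occurs in a valid structure.

Let $\mathcal I$ be a countermodel for $\mathcal A$. Colour each element by the set of queries in $\Phi$ true at it. Then $E(\mathcal I)^*$ maps to $\mathcal I$ by a homomorphism that fixes $\mathcal I$, so $\mathcal I$ is valid. The colours that occur satisfy Conditions 1–4, the last by (V1), and hence belong to $\Gamma$. By (V1), they induce a valid colouring of $\mathcal A$.

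Conversely, start from a valid colouring of $\mathcal A$. For each element $d$ and each $\varphi\in\gamma(d)$, attach at $d$ a fresh copy of $\varphi$ coloured as in Condition 4. Repeat this for the new elements, forever. Each stage is valid by (V3). The limit $\mathcal S$ is valid because a violation involves only finitely many facts. Thus $\mathcal S^*\models\varphi(d)$ iff $\varphi\in\gamma(d)$. By Conditions 1–3, $\mathcal S^*$ is a countermodel for $\mathcal A$. ∎

**Proof of Lemma 10.** Call a structure *Ramsey* if it has a uniform copy of $\mathcal B$ for every labelling with $k$ labels. Call it *$m$-valid* if all induced substructures of its closure with at most $m$ elements are valid. By induction on $m$, we construct a finite $m$-valid Ramsey structure using only the names and colours of $\mathcal B$. By (V2), the case $m=n$ proves the lemma.

For $m=0$, take $k|\mathcal B|$ elements of each colour of $\mathcal B$, where $|\mathcal B|$ counts elements. Add the facts of $\mathcal B$ along every colour-preserving injection. The result is Ramsey by the pigeonhole principle.

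Now let $m\ge1$, and let $\mathcal X$ be Ramsey and $(m-1)$-valid. A *line* over a finite non-empty set $V$ is a word $\ell\in(V\cup\{\ast\})^N$ with at least one $\ast$. We write $\ell(u)$ for the result of replacing each $\ast$ by $u$. By the theorem of Hales and Jewett (1963), there is an $N\ge1$ such that every labelling of $V^N$ with $k$ labels is constant on $\{\ell(u)\mid u\in V\}$ for some line $\ell$.

*The construction.* We build structures $\mathcal P_0,\mathcal P_1,\dots$, each with a homomorphism $\pi$ to $\mathcal X$. The structure $\mathcal P_0$ has one disjoint component $\mathcal B$ for each copy $e$ of $\mathcal B$ in $\mathcal X$, and $\pi=e$ on this component. It is valid because it maps to $\mathcal B$.

We treat the elements $v$ of $\mathcal X$ in turn. Let $\mathcal P$ be the current structure and $V=\pi^{-1}(v)$. If $V$ is empty, we do nothing. Otherwise, choose $N$ as above. For each line $\ell$, take an isomorphic copy $\mathcal P^\ell$ of $\mathcal P$, and identify its element $u\in V$ with the word $\ell(u)$. The next structure $\mathcal P'$ is the union of these copies, and it inherits $\pi$ from them.

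The last structure is Ramsey. Given a labelling, go through the steps backwards, each time passing to a copy $\mathcal P^\ell$ whose line has a constant label. We arrive at a copy of $\mathcal P_0$ on which labels depend only on $\pi$. This induces a labelling of $\mathcal X$, arbitrary outside the range of $\pi$. A uniform copy $e$ in $\mathcal X$ then gives a uniform copy in $\mathcal P_0$.

*Preservation of $m$-validity.* Assume that $\mathcal P$ is $m$-valid. For $j\le N$, define a map $f_j$ from $\mathcal P'$ to $\mathcal P$. On $\mathcal P^\ell$, it is the isomorphism to $\mathcal P$ if $\ell_j=\ast$, and the constant map with value $\ell_j$ otherwise. This is well defined, since in both cases it sends a word to its $j$-th letter.

The map $f_j$ preserves or contracts each step of a walk. It therefore preserves a fact of $\mathcal P'^*$ whenever a witness of that fact has at least one step in a copy $\mathcal P^\ell$ with $\ell_j=\ast$. Concept facts of such a copy are preserved as well. Call the elements outside $V^N$ *private*. Each belongs to a single copy, and so:

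(a) If $x$ is private in $\mathcal P^\ell$ and $\ell_j=\ast$, then $f_j$ maps every fact of $\mathcal P'^*$ that involves $x$ to a fact of $\mathcal P^*$.

(b) Every single fact of $\mathcal P'^*$ is mapped to a fact of $\mathcal P^*$ by some $f_j$.

Let $\mathcal F$ be an induced substructure of $\mathcal P'^*$ with at most $m$ elements. If $\pi$ is not injective on $\mathcal F$, then $\mathcal F$ is valid by (V1) and the choice of $\mathcal X$. We may thus assume that $\mathcal F$ contains at most one element $z$ of $V^N$. Group its private elements into non-empty sets $F_1,\dots,F_g$ according to their lines.

*Case 1: these lines have $\ast$ in a common position $j$.* This includes $g\le1$. The map $f_j$ preserves the colours of $\mathcal F$ and, by (a), all facts that involve a private element. Hence the elements of $\mathcal F$ with these facts form a valid structure. Each remaining fact involves only $z$. By (b), and since every $f_i$ preserves the colour of $z$, it forms a valid one-element structure. So $\mathcal F$ is valid by (V3).

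*Case 2: otherwise.* Then $g\ge2$. Let $o$ be $z$ if $z$ exists, and a fresh element with the colour of $v$ if not. A fact $r(x,y)$ between different groups is witnessed by an $s$-walk that passes through $V^N$. Replace each such fact by $s(x,o)$ and $s(o,y)$. The closure of the result contains $\mathcal F$. The result is a union of structures $\mathcal F_i$ on $F_i\cup\{o\}$ that share only $o$. By (V1) and (V3), it suffices to show that each $\mathcal F_i$ is valid.

If $g\ge3$ or $z$ exists, then $\mathcal F_i$ has at most $m-1$ elements. The map $\pi$, with $o\mapsto v$, is a homomorphism from $\mathcal F_i$ to $\mathcal X^*$. Hence $\mathcal F_i$ is valid.

Finally, suppose that $g=2$ and $z$ does not exist. Choose a position $j$ at which the line of $F_i$ has $\ast$. The other line has a letter $u\in V$ there, so $f_j$ sends the whole other group to $u$. By (a), the map $f_j$, with $o\mapsto u$, is a homomorphism from $\mathcal F_i$ to $\mathcal P^*$. Since $\mathcal F_i$ has at most $m$ elements, it is valid. ∎

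**Proof of Lemma 12.** Let $\Lambda$ be the stable image. By Lemma 9, $Q$ is false on $\mathcal A$ iff $\mathcal A$ has a valid $\Lambda$-colouring. Let $h=n+n^2m|\Lambda|$, where $m$ is the number of transitive roles.

*Claim.* A $\Lambda$-coloured $\Sigma$-ABox $\mathcal A$ is valid if all its sub-ABoxes with at most $h$ individuals are.

Let $X$ be a set of at most $n$ individuals. For all $a,b\in X$ and transitive $s$, choose an $s$-walk from $a$ to $b$ with fewer than $|\Lambda|$ steps, if there is one. The sub-ABox $\mathcal A'$ induced by $X$ and these walks is valid. Hence $\mathcal F=\mathcal A'^*|X$ is $\Lambda$-realizable, and $\mathcal F^+$ is valid.

A fact of $\mathcal A^*|X$ that is missing from $\mathcal F$ is witnessed by an $s$-walk with at least $|\Lambda|$ steps. Each step is valid, so the walk unrolls to a valid $s$-path, and the corresponding triple is stretchable. Thus $\mathcal A^*|X$ is contained in $(\mathcal F^+)^*$. The claim follows by (V1) and (V2).

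Define $Q'$ as follows. Its TBox is $\{\top\sqsubseteq\bigsqcup_{c\in\Lambda}A_c\}$ with fresh names $A_c$, and its RBox consists of the inclusions of $\mathcal R$. For each invalid $\Lambda$-coloured $\mathcal F$ with at most $n$ elements, its query has all disjuncts obtained in this way:

- Write down the facts of $\mathcal F$ and the atoms $A_{\gamma(x)}(x)$.
- Keep each atom $r(x,y)$, or replace it by a chain of between $1$ and $h$ atoms with role $s$, where $s\sqsubseteq^* r$ is transitive in $\mathcal R$.

The size of $Q'$ is double exponential.

For a $\Lambda$-coloured $\mathcal A$, let $\mathcal A^\circ$ be its closure under the inclusions, with the names $A_c$ interpreted by the colouring. If a disjunct for $\mathcal F$ matches $\mathcal A^\circ$, then $\mathcal F\to\mathcal A^*$, so $\mathcal A$ is invalid. If $\mathcal A$ is invalid, then so is a sub-ABox with at most $h$ individuals. Shortest witnesses in that sub-ABox have at most $h$ steps, so by (V2) some disjunct matches $\mathcal A^\circ$.

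Each $\mathcal A^\circ$ is a model of $\mathcal A$ and the new ontology. Every such model receives a homomorphism from $\mathcal A^\circ$ for some colouring. Hence $Q'$ is equivalent to $Q$. To obtain an $\mathcal{ALC}$ OMQ, replace the role of each atom in all possible ways by a $\Sigma$-role below it, reverse the atoms with inverse roles, and drop the RBox. ∎

**Proof of Lemma 13.** The identity is a recolouring, and recolourings are closed under composition. Choose a recolouring $\rho$ whose image $\Lambda$ has minimum size. Passing to an idempotent power, we assume that $\rho$ fixes $\Lambda$ pointwise.

Suppose that $\Lambda$ is not stable. By (V1), there is then a valid $\Lambda$-coloured $\Sigma$-ABox $\mathcal A$ such that $\mathcal A^+$ is invalid. Let $\Lambda_0$ be the set of colours of $\Lambda$ in the block of $\mathcal A$.

For each map $\sigma\colon\Lambda_0\to\Gamma$ that makes some valid $\Lambda_0$-coloured $\Sigma$-ABox invalid, choose one such ABox. Let $\mathcal B_0$ be the disjoint union of $\mathcal A$ and the chosen ABoxes. It is valid. Apply Lemma 10 to $\mathcal B_0$ with $|\Gamma|$ labels to obtain $\mathcal B$.

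*Claim.* If $\mathcal Y$ is a $\Sigma$-ABox and $g\colon\mathcal B^+\to\mathcal Y^*$ is a homomorphism, ignoring colours, then $Q$ is true on $\mathcal Y$.

Otherwise, $\mathcal Y$ has a valid colouring $\chi$. Label $\mathcal B$ by $\chi g$, and take a uniform copy $e$ of $\mathcal B_0$. Then $\chi ge=\sigma\gamma$ on $\mathcal B_0$ for some $\sigma\colon\Lambda_0\to\Gamma$. By (V1), $\sigma\gamma$ is a valid colouring of $\mathcal B_0$. Hence no ABox was chosen for $\sigma$, which means that $\sigma$ preserves validity.

Extend $\sigma$ by the identity on $\Lambda\setminus\Lambda_0$. Since each valid ABox uses a single block, $\rho\sigma\rho$ is a recolouring. By minimality of $\Lambda$, the map $\rho\sigma$ permutes $\Lambda$. Let $i\ge1$ be its order. Then $\tau=(\rho\sigma\rho)^{i-1}\rho$ is a recolouring, and $\tau\sigma$ is the identity on $\Lambda$.

Now $\tau\chi$ is a valid colouring of $\mathcal Y$, and with this colouring $ge\colon\mathcal A^+\to\mathcal Y^*$ preserves colours. So $\mathcal A^+$ is valid by (V1). This contradiction proves the claim.

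Let $\Psi=\exists\bar X\,\psi$ define the ABoxes on which $Q$ is false. We use Hanf locality (Libkin, 2004, Theorem 4.12). It gives a $\delta$ such that $\psi$ does not distinguish two finite structures if some bijection between them preserves the isomorphism types of radius-$\delta$ neighbourhoods.

For each $\Lambda$-stretchable triple $\theta=(c,s,c')$ with $c,c'\in\Lambda_0$, fix a valid $\Lambda$-coloured $s$-path $\mathcal P_\theta$ from $c$ to $c'$. Choose it long enough to have a *middle edge* with more than $2\delta$ edges on either side. A *trace* is such a triple $\theta$ together with an interpretation of $\bar X$ on $\mathcal P_\theta$. Let $K$ be the number of traces. Let $J$ be the number of triples $(a,s,b)$ with $a,b$ in $\mathcal B$ such that $(\gamma(a),s,\gamma(b))$ is stretchable.

The disjoint union $\mathcal B_1$ of $\mathcal B$ and all $\mathcal P_\theta$ is valid. Apply Lemma 10 to it with $4^K$ labels to obtain $\mathcal Y_0$. For each copy of each $\mathcal P_\theta$ in $\mathcal Y_0$, add $2JK$ *ears*, that is, copies of $\mathcal P_\theta$ with the same end points and fresh inner elements. The result $\mathcal Y_1$ maps to $\mathcal Y_0$ and is therefore valid. Hence it satisfies $\psi$ for some interpretation of $\bar X$, which gives each ear a trace.

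Label each element $y$ of $\mathcal Y_0$ with two sets of traces: those of at least $2J$ ears starting at $y$, and those of at least $2J$ ears ending at $y$. Let $e$ be a uniform copy of $\mathcal B_1$.

For $\theta=(c,s,c')$, at least $2J$ of the ears added for $e(\mathcal P_\theta)$ have a common trace $\kappa_\theta$. By uniformity, at least $2J$ ears with trace $\kappa_\theta$ start at every element of $e(\mathcal B)$ with colour $c$. Likewise, at least $2J$ such ears end at every element of $e(\mathcal B)$ with colour $c'$.

For each of the $J$ triples $(a,s,b)$, with $\theta=(\gamma(a),s,\gamma(b))$, select one ear with trace $\kappa_\theta$ that starts at $e(a)$ and one that ends at $e(b)$. We can select all $2J$ ears distinct. Replace the middle edges $p(u,u')$ and $p(w,w')$ of each selected pair by $p(u,w')$ and $p(w,u')$, keeping their membership in $\bar X$. This creates an $s$-walk from $e(a)$ to $e(b)$. Call the result $\mathcal Y$.

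A radius-$\delta$ neighbourhood that meets a switched edge consists of inner elements of ears. Its isomorphism type is determined by the trace and the position of its centre, so it has not changed. All other neighbourhoods are untouched. Hence $\mathcal Y\models\Psi$, and $Q$ is false on $\mathcal Y$. But $e$ maps $\mathcal B^+$ to $\mathcal Y^*$, which contradicts the claim. ∎

**Proof of Theorem 14.** For $1\Rightarrow2$, take a simple equivalent and remove its transitivity axioms by Lemma 2. Apply Lemmas 8 and 9 to this OMQ. Its closure operation is definable without quantifiers, so by (V2) the validity of a colouring is a first-order property. Guessing the colouring requires only sets of individuals.

The implication $2\Rightarrow3$ is Lemma 13, $3\Rightarrow4$ is Lemma 12, and $4\Rightarrow1$ is immediate. ∎

**Proof of Lemma 15.** An *expansion* of $\mathcal F$ replaces each fact $r(a,b)$ in one of two ways. It uses either a fact $p(a,b)$ with a $\Sigma$-role $p\sqsubseteq^* r$, or a $\Lambda$-coloured $s$-path with fresh inner elements, where $s\sqsubseteq^* r$ is transitive. The ends of the path are identified with $a$ and $b$.

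The structure $\mathcal F$ is $\Lambda$-realizable iff its concept facts use only $\Sigma$ and it has a valid expansion. Indeed, if $\mathcal F\to\mathcal A^*$, then the witnesses in $\mathcal A$ define an expansion that maps to $\mathcal A$.

Let $M$ be a fresh concept name. For $\varphi\in\Phi$, let $E_\varphi(\mathcal S)$ be $E(\mathcal S)$ with $M(d)$ added for each element $d$ of $\mathcal S$ such that $\varphi\notin\gamma(d)$. Then $\mathcal S$ is invalid iff, for some $\varphi$,
$$E_\varphi(\mathcal S)^*\models\exists x\,(M(x)\wedge\varphi(x)).$$

The *profile* of a path $\mathcal P$ from $a$ to $b$ consists of its two end colours and a set of pairs. It contains $(\varphi,\psi)$ if $\psi(x,y)$ is a CQ over the names of $Q$ and $M$, with at most $n$ quantified variables, such that $E_\varphi(\mathcal P)^*\models\psi(a,b)$. There are double exponentially many profiles.

Suppose that a path meets the rest of a structure only in its two distinct ends, and that we exchange it for a path with the same profile. By Lemma 6, this preserves the truth of all CQs with at most $n$ quantified variables whose free variables are bound in the rest. It therefore preserves validity, and it preserves the profile of any longer path.

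For each transitive $s$, start by storing the single edges. Repeatedly append an edge to a stored path, and store the result if its profile is new. By induction on length, every $\Lambda$-coloured $s$-path has the profile of a stored one. The stored paths have at most double exponential length, so their profiles can be computed directly in double exponential time.

It now suffices to test those expansions in which each path is a single edge, or an edge followed by a stored path. The separate first edge ensures that the exchanged part has distinct ends even if $a=b$. As $\mathcal F$ has polynomially many facts, there are double exponentially many such expansions. ∎

**Proof of Lemma 16.** By Lemma 2, assume that $Q$ has no transitivity axioms. Let $n$ bound the number of variables in its disjuncts. Take a countermodel $\mathcal I$ for $\mathcal A_0\uplus\mathcal Z$, where $\mathcal Z$ is a sufficiently long path. If two individuals of $\mathcal Z$ coincide in $\mathcal I$, then $\mathcal I$ contains a $t$-cycle and we are done.

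Otherwise, unravel $\mathcal I$ into a tree $\mathcal U$, starting from the first element of the path. The children of a node that copies $d$ are copies of distinct neighbours of $d$, excluding the neighbour copied by its parent. We select enough neighbours to satisfy the existential and at-least restrictions and, along the path, also the next path element. Nodes and edges carry the names of their originals. Then $\mathcal U$ satisfies the ontology, maps to $\mathcal I$, and contains the path. Its degree is bounded in terms of $Q$ alone.

Hence two path edges at distance greater than $2n+2$ have isomorphic radius-$n$ neighbourhoods, respecting their direction. Exchange their end points, with all roles they carry. The result $\mathcal U'$ contains a $t$-cycle, and each element keeps the isomorphism type of its radius-$n$ neighbourhood.

So $\mathcal U'$ satisfies the ontology. Every connected CQ with at most $n$ variables that matches $\mathcal U'$ also matches $\mathcal U$, and hence $\mathcal I$. Thus $\mathcal I\uplus\mathcal U'$ is the required countermodel. ∎

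**Proof of Theorem 17.** The algorithm of Section 6.1 is correct by Theorem 14. It guesses a table of double exponential size and examines double exponentially many structures with at most $n$ elements. Stretchability is a reachability question in a graph on $\Lambda$. With Lemmas 9 and 15, this gives the upper bound.

Bourhis and Lutz (2016) prove that containment of MMSNP sentences over unary and binary relations is 2NExpTime-hard. In our terms, we are given OMQs $Q_i=(\emptyset,\emptyset,\Sigma,q_i)$ for $i=1,2$, whose atoms are $\Sigma$-atoms or literals over auxiliary concept names. The question is whether $Q_2$ is true whenever $Q_1$ is.

We assume that the two sets of auxiliary names are disjoint. We also make each disjunct of $q_1$ contain a $\Sigma$-atom, by conjoining in turn each $\Sigma$-atom on fresh variables. Individuals without assertions then do not affect containment.

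Add a fresh transitive role name $t$ to $\Sigma$. Let $Q$ have the query $q_2\vee(q_1\wedge t(z,z))$, multiplied out, with $z$ fresh. Then $Q$ is true on an ABox iff $Q_2$ is true on it, or $Q_1$ is true on it and it has a $t$-cycle.

If the containment holds, then $Q$ is equivalent to $Q_2$ over the extended signature. Otherwise, let $\mathcal A_0$ make $Q_1$ true and $Q_2$ false. For any ABox $\mathcal Z$ of $t$-assertions, $Q$ is true on $\mathcal A_0\uplus\mathcal Z$ iff $\mathcal Z$ has a directed cycle. By Lemma 16, $Q$ is not simplifiable. ∎

**Proof of Theorem 18.** The upper bound follows from Theorem 14 and Lemma 12.

*The OMQ $Q_k$.* Let $N=2^{2^k}-1$ and $\Sigma=\{p,e\}$. Below, $i,j$ range over $1,\dots,k$ and $b,b'$ over $0,1$. The roles $t$ and $t_{i,b}$ are transitive, and the RBox contains
$$p\sqsubseteq t,\qquad p\sqsubseteq t_{i,b},\qquad t_{i,b}^-\sqsubseteq t_{i,b},\qquad t_{i,b}\sqsubseteq r_i,\qquad d_{i,b}\sqsubseteq d.$$
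It also contains $d_{j,b'}\sqsubseteq t_{i,b}$ whenever $j\ne i$ or $b'=b$.

Write $[X,Y]_i$ for $\exists d_{i,0}.X_i\sqcap\exists d_{i,1}.Y_i$. The TBox contains $\exists p.\top\sqcup\exists p^-.\top\sqsubseteq I_0$ and
$$I_{i-1}\sqsubseteq[K,I]_i\sqcup[I,F]_i,\qquad K_{i-1}\sqsubseteq[K,K]_i,\qquad F_{i-1}\sqsubseteq[F,F]_i,$$
$$I_k\sqsubseteq\neg V\sqcap W,\qquad K_k\sqsubseteq(V\sqcap W)\sqcup(\neg V\sqcap\neg W),\qquad F_k\sqsubseteq V\sqcap\neg W.$$
Here $I$, $K$, and $F$ stand for increment, keep, and flip. Below each instance of $I_0$ there is thus a binary tree of witnesses. Its $2^k$ leaves encode a number $f\in\{0,\dots,N-1\}$ by $V$, and $f+1$ by $W$. Every such $f$ is possible.

The query has the disjunct $t(x,y)\wedge e(x,y)$, the disjunct
$$p(x,y)\wedge d^k(x,u)\wedge d^k(y,v)\wedge\textstyle\bigwedge_i r_i(u,v)\wedge W(u)\wedge\neg V(v),$$
and the same disjunct with $\neg W(u)\wedge V(v)$. Here $d^k$ abbreviates a chain of $k$ atoms.

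We claim that $Q_k$ is false on $\mathcal A$ iff both of the following hold:

(i) There is a map $f$ from the individuals to $\{0,\dots,N-1\}$ such that $f(b)=f(a)+1$ for all $p(a,b)\in\mathcal A$.

(ii) There is no $p$-walk from $a$ to $b$ with $e(a,b)\in\mathcal A$.

In a countermodel, (ii) is clear. For (i), choose one tree for each individual that occurs in a $p$-assertion. If $p(a,b)$ holds, then leaves with equal addresses below $a$ and $b$ are related by all $r_i$. So the $W$-number of $a$ is the $V$-number of $b$.

Conversely, given (i) and (ii), attach disjoint trees according to $f$ and take the closure. For leaves $u,v$ of different trees, a $t_{i,b}$-walk between them must use the level-$i$ edge above each. Hence $r_i(u,v)$ implies that their addresses agree in bit $i$, and no disjunct matches.

Under (i), $p$-walks have fewer than $N$ steps. The conjunction of (i) and (ii) is therefore in monadic NP, and $Q_k$ is simplifiable by Theorem 14.

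*The lower bound.* Suppose that $Q'$ is a simple equivalent whose disjuncts have fewer than $N$ variables. Remove its transitivity axioms by Lemma 2, and apply Section 5.1 to it. Since $N\ge3$, we have $n<N$.

Let $\mathcal H$ be the $\Sigma$-structure on the colours of $Q'$ whose facts are the valid single edges. Let $\mathcal B$ consist of $p(i,i+1)$ for $0\le i<N-1$ and $e(0,N-1)$. Then $Q_k$ is true on $\mathcal B$.

We use the sparse incomparability lemma (Feder & Vardi, 1998). For finite $\mathcal B$ and $\mathcal H$ and any $N$, it gives a finite $\mathcal B'\to\mathcal B$ of girth greater than $N$ such that $\mathcal B'\to\mathcal H$ implies $\mathcal B\to\mathcal H$.

This $\mathcal B'$ satisfies (i). It also satisfies (ii), since a violation would be a cycle of length at most $N$. Hence it has a valid colouring for $Q'$, which is a homomorphism to $\mathcal H$. So $\mathcal B$ has a colouring in which every edge is valid.

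Removing any individual from $\mathcal B$ leaves a path, which is valid by (V3). Since $Q'$ has no transitive roles, $\mathcal B^*|X=(\mathcal B|X)^*$ for all $X$. As $n<N$, the ABox $\mathcal B$ is valid by (V1) and (V2). Thus $Q'$ is false on $\mathcal B$, a contradiction. ∎

**Proof of Theorem 19.** Let $(u_1,v_1),\dots,(u_m,v_m)$ be an instance of Post's correspondence problem, with non-empty words over $\{0,1\}$. Let $\Sigma=\{L_0,L_1,\mathsf{End},\mathsf{next},l,r,t\}$, where $t$ is transitive. The TBox $\mathcal T$ makes $\mathsf{next}$, $l$, and $r$ functional. It also contains $L_0\sqcap L_1\sqsubseteq\bot$ and $\mathsf{End}\sqsubseteq\forall\mathsf{next}.\bot$.

For a word $w$, let $w(x,y)$ describe a $\mathsf{next}$-chain from $x$ to $y$ whose elements, except the last, spell $w$. Let
$$\mathsf{step}_i(z,z')=l(z,x)\wedge r(z,y)\wedge u_i(x,x')\wedge v_i(y,y')\wedge l(z',x')\wedge r(z',y').$$
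For a concept name $G\notin\Sigma$, consider the rules
$$l(z,x)\wedge r(z,x)\wedge\mathsf{End}(x)\to G(z),\qquad \mathsf{step}_i(z,z')\wedge G(z')\to G(z).$$
Let $q_0$ be the union of their bodies, each conjoined with $\neg G(z)$, and let
$$q_1=\textstyle\bigvee_i\big(\mathsf{step}_i(z,z')\wedge G(z')\wedge l(z,w)\wedge r(z,w)\big).$$
The OMQ $Q$ has the query $q_0\vee(q_1\wedge t(z'',z''))$, multiplied out.

Take any model of $\mathcal T$, and interpret $G$ as the least set closed under the rules. Then $q_0$ is false. Suppose that $q_1$ holds. By functionality of $l$ and $r$, there is a non-empty index sequence whose $u$-word and $v$-word both label a $\mathsf{next}$-chain from one element to an instance of $\mathsf{End}$. The TBox forces the two chains, and their labels, to coincide. So the sequence is a solution.

If there is no solution, then $Q$ is therefore true exactly on the ABoxes that are inconsistent with $\mathcal T$. It is then equivalent to the simple OMQ $(\mathcal T,\emptyset,\Sigma,\bot(x))$.

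If there is a solution, let $\mathcal A_0$ consist of the chain that spells it, ending in $\mathsf{End}$. Add one individual for each prefix of the index sequence, with $l$ and $r$ pointing to the corresponding positions. This is a model of $\mathcal T$, and every model of $\mathcal A_0$ that falsifies $q_0$ satisfies $q_1$. For any ABox $\mathcal Z$ of $t$-assertions, $Q$ is thus true on $\mathcal A_0\uplus\mathcal Z$ iff $\mathcal Z$ has a directed cycle. By Lemma 16, $Q$ has no simple $\mathcal{SHIQ}$ equivalent. ∎
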